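# Approximating the Optimal Dyadic Input of a Discrete Memoryless Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prefix-free modulator driven by fair bits generates a dyadic probability mass function (PMF). For discrete memoryless channels, Böcherer and Mathar regarded the search for the dyadic PMF of largest mutual information as intractable, and minimized a Kullback-Leibler distance instead, by Geometric Huffman Coding (GHC). In this work, we determine how well the original problem can be approximated. We show that the worst-case distance of GHC is exactly $\log(4/3)$. On every channel of positive capacity, GHC loses less than 0.26 bit and achieves more than half of capacity, and some dyadic PMF achieves more than two thirds. Unless P = NP, no polynomial-time algorithm comes within a certain additive constant of the best dyadic PMF. In contrast, for rational channels of description length $L$, a relative error $\varepsilon$ can be achieved in time $\exp(\exp(\mathcal O(1/\varepsilon)))\,L^{\mathcal O(1)}$. Under the exponential time hypothesis, the double exponential is necessary.

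## I. Introduction

The capacity of a discrete memoryless channel (DMC) is in general achieved only by non-uniform input probability mass functions (PMF). A simple modulator parses fair data bits by a full prefix-free code and assigns distinct input symbols to the codewords. The resulting PMF is *dyadic*, i.e., each entry is zero or a power of two. Denote by $\mathsf C$ the capacity and by $\mathsf C_{\mathrm d}$ the largest mutual information of a dyadic PMF in one channel use. Two questions arise. First, can $\mathsf C_{\mathrm d}$ be an arbitrarily small fraction of $\mathsf C$? Second, how close to $\mathsf C_{\mathrm d}$ can an efficient algorithm get?

For noiseless channels, the best dyadic PMF is found by the algorithm of [1]. For DMCs, Böcherer and Mathar [2] bound the loss of a PMF $p$ by the Kullback-Leibler (KL) distance $D(p\|p^*)$ to a capacity achieving PMF $p^*$. They minimize this distance by Geometric Huffman Coding (GHC) and show that the minimum is at most one bit. This guarantee is empty when $\mathsf C$ is below one bit. The original problem is called intractable in [2], and [3] notes, for additive noise channels, that no polynomial-time algorithm is known for it. Later work on matching concentrates on long blocks and on other code classes, e.g., [4], [5]. For binary inputs, the uniform PMF achieves at least 94.2% of capacity [6], see also [7]. Complexity results exist for other problems, such as entropy minimization [8] and optimal channel coding [9]. For dyadic PMFs on general input alphabets, we know of no constant-fraction guarantee, approximation scheme, or hardness result.

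In this work, we answer both questions for all DMCs with $\mathsf C>0$. We replace the one-bit bound of [2] by the sharp constant $\log_2(4/3)\approx0.415$ bit. Combining a refinement of this bound with a contraction inequality, we show that GHC achieves more than $0.51\,\mathsf C$ and that $\mathsf C_{\mathrm d}>\frac23\mathsf C$. The best constant in the last inequality is at most $15/16$, and we do not determine it. For channels with $\max_ip_i^*\le\tau$, the worst relative loss is exactly $(0.0860\ldots+o(1))/\log_2(1/\tau)$ as $\tau\to0$. Based on these results, we give a deterministic algorithm that achieves $(1-\varepsilon)\mathsf C_{\mathrm d}$ on every rational channel. Its running time is a fixed polynomial in the channel size times a factor doubly exponential in $1/\varepsilon$. Finally, we show that a small constant additive error is NP-hard to achieve. This implies that the double exponential is necessary under the exponential time hypothesis.

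In Section II, we find the worst case of GHC. Section III bounds the fraction of capacity that dyadic PMFs achieve. Section IV contains the approximation scheme and the hardness result. The rounding procedure used in Sections III and IV is analyzed in the appendix.

## II. The Worst Case of Geometric Huffman Coding

From here on, logarithms are natural. For a PMF $p$ and a non-negative vector $q$, write $D(p\|q)=\sum_ip_i\ln(p_i/q_i)$. Zero entries of $q$ get probability zero from GHC and are ignored.

GHC starts from the list of entries of $q$. It repeatedly removes the two smallest entries $y\le x$ and inserts
$$\max\{x,\,2\sqrt{xy}\}.$$
If $x\ge4y$, the node of $y$ is discarded. Otherwise, the two nodes become siblings. The resulting tree defines the dyadic PMF $\mathrm{GHC}(q)$, which minimizes $D(p\|q)$ over all dyadic $p$ [2, Prop. 1].

Denote by $v(q)$ the last remaining entry. Splitting a probability $\pi$ evenly between two siblings does not change the distance, because
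$$\tfrac\pi2\ln\tfrac{\pi}{2x}+\tfrac\pi2\ln\tfrac{\pi}{2y}=\pi\ln\tfrac{\pi}{2\sqrt{xy}}.$$
Undoing the steps one at a time, we therefore get
$$D(\mathrm{GHC}(q)\|q)=-\ln v(q).\tag{1}$$
We bound $v(q)$ by a telescoping argument in the spirit of Gallager's analysis of Huffman codes [10].

**Proposition 1.** *Let $q$ be a PMF with entries $q_1\ge\dots\ge q_m>0$.*

*(a) We have*
$$D(\mathrm{GHC}(q)\|q)\le\ln\frac4{3+q_m}<\ln\frac43 .$$
*The first inequality is an equality for $q_i\propto4^{-i}$, so the constant $4/3$ is optimal.*

*(b) If $q_1\le a$ with $3/5\le a\le3/4$, then*
$$D(\mathrm{GHC}(q)\|q)\le-\tfrac12\ln\bigl(3a(1-a)\bigr).$$
*For each such $a$, this is the best bound that is independent of $m$.*

*Proof:* (a) A step decreases the sum of the list by at most $(x-y)/3$. Indeed, if $x\ge4y$, the decrease is $y\le(x-y)/3$. If $x<4y$, it is
$$(\sqrt x-\sqrt y)^2=(x-y)\frac{\sqrt x-\sqrt y}{\sqrt x+\sqrt y}\le\frac{x-y}3 .$$
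The same step raises the smallest entry from $y$ to at least $x$. Thus
$$(\text{sum of the list})+\tfrac13(\text{smallest entry})\tag{2}$$
never decreases. It starts at $1+q_m/3$ and ends at $\frac43v(q)$, and the bound follows from (1). For $q_i\propto4^{-i}$, every step has $x=4y$ and (2) stays constant.

(b) An inserted entry is at most $2x$, and from then on all entries are at least $x$. Hence every entry of the list is either one of the $q_i$ or at most twice the current minimum.

Let $x\ge y$ now be the last two entries. Define $s=x+\frac43y$ and $\theta=x/s$. Then $\theta\ge3/7$, and $s\ge1$ by (2). If $x$ is one of the $q_i$, then $\theta\le a$. Otherwise $x\le2y$ and $\theta\le3/5\le a$. In both cases $|\theta-\frac12|\le a-\frac12$, so
$$v(q)\ge2\sqrt{xy}=s\sqrt{3\theta(1-\theta)}\ge\sqrt{3a(1-a)}.$$
For $q=(a,y,y/4,y/16,\dots)$ and $m\to\infty$, we have $y\to\frac34(1-a)$ and $v(q)\to\sqrt{3a(1-a)}$. ∎

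For illustration, consider a noiseless channel with $m\ge2$ symbols of weights $w_i>0$. Its capacity is the root $s$ of $\sum_ie^{-sw_i}=1$. Let $s$ instead solve $\sum_ie^{-sw_i}=4/3$, and apply part (a) to $q_i=\frac34e^{-sw_i}$. We obtain a dyadic PMF whose entropy per average weight exceeds $s$.

## III. Achievable Fraction of Capacity

Consider a DMC with $m$ inputs and transition probabilities $h_{ji}$. Denote by $h_i$ the output PMF of input $i$, by $r_p=\sum_ip_ih_i$ the output PMF of $p$, and by $\mathcal I(p)$ the mutual information. We assume $\mathsf C>0$ throughout. For every output PMF $s$ whose support contains that of $r_p$,
$$\mathcal I(p)=\sum_ip_iD(h_i\|s)-D(r_p\|s).\tag{3}$$
Let $p^*$ be any capacity achieving PMF and $r^*$ its output PMF. Then $D(h_i\|r^*)=\mathsf C$ whenever $p_i^*>0$ [11, Thm. 4.5.1]. Consequently, if the support of $p$ lies in that of $p^*$,
$$\mathcal I(p)=\mathsf C-D(r_p\|r^*).\tag{4}$$

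We will use the function $\varphi(t)=t\ln t-t+1\ge0$, for which $D(r\|s)=\sum_js_j\varphi(r_j/s_j)$. By Taylor's formula,
$$\frac{\varphi(t)}{(t-1)^2}=\int_0^1\frac{1-z}{1+z(t-1)}\,dz\quad\text{decreases in }t\text{ and equals }1\text{ at }t=0.\tag{5}$$

### A. Arbitrary Channels

In [2], the penalty in (4) is bounded by $D(p\|p^*)$. We need a bound that shrinks with the capacity. Denote by $\mathsf C_2\le\mathsf C$ the largest capacity of a subchannel with two inputs.

**Lemma 1.** *For all input PMFs $p$ and $q$, we have $D(r_p\|r_q)\le e\,\mathsf C_2\,D(p\|q)$.*

*Proof:* We first reduce to two inputs by the argument of [12]. Assume $D(p\|q)<\infty$, restrict to the support of $q$, and fix $g_i=p_i/q_i$. The function
$$q'\mapsto D(r_{gq'}\|r_{q'})-e\,\mathsf C_2\sum_iq_i'g_i\ln g_i$$
is convex on the polytope of PMFs $q'$ with $\sum_ig_iq'_i=1$. Its maximum is attained at a vertex, which has at most two nonzero entries.

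Consider therefore two inputs with output PMFs $P$ and $Q$, and write $r_t=tP+(1-t)Q$. If $p$ and $q$ assign probabilities $a$ and $b$ to the first input, Taylor's formula gives
$$D(r_a\|r_b)=\int_b^a(a-\beta)\sum_j\frac{(P_j-Q_j)^2}{r_{\beta,j}}\,d\beta,\qquad D(p\|q)=\int_b^a\frac{a-\beta}{\beta(1-\beta)}\,d\beta .$$
It suffices to show, for $0<\beta<1$, that
$$\beta(1-\beta)\sum_j\frac{(P_j-Q_j)^2}{r_{\beta,j}}\le e\,\mathsf C_2.\tag{6}$$
By exchanging $P$ and $Q$, we may assume $\beta\le1/2$.

The mutual information $\mathcal I(t)$ of the input $(t,1-t)$ vanishes at $t=0$ and $t=1$. Its second derivative is $-\sum_j(P_j-Q_j)^2/r_{t,j}$. Integrating twice,
$$e\,\mathsf C_2\ge e\,\mathcal I(1/e)=\sum_j(P_j-Q_j)^2\int_0^1\frac{G(t)}{r_{t,j}}\,dt,\qquad G(t)=\min\{(e-1)t,\,1-t\}.$$
Thus (6) follows if, for each $j$ with $P_j\ne Q_j$,
$$\int_0^1G(t)\frac{r_{\beta,j}}{r_{t,j}}\,dt\ge\beta(1-\beta).\tag{7}$$

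Suppose $P_j>Q_j$. Then $r_{\beta,j}/r_{t,j}\ge\min\{1,\beta/t\}$. The function $G(t)/t$ integrates to $1$ and is at most $e-1$. The left side of (7) is therefore at least
$$\int_0^1\frac{G(t)}t\min\{t,\beta\}\,dt\ge\beta-\frac{e-1}2\beta^2\ge\beta(1-\beta).$$

Suppose $P_j<Q_j$. Then $r_{\beta,j}\ge r_{1/2,j}$. The weight $G$ has integral $(e-1)/(2e)$ and center of mass $t_0=(1+1/e)/3<1/2$. By Jensen's inequality, the left side of (7) is at least
$$\frac{e-1}{2e}\cdot\frac{r_{1/2,j}}{r_{t_0,j}}\ge\frac{e-1}{2e}\cdot\frac1{2(1-t_0)}>0.29>\beta(1-\beta).\qquad∎$$

The next lemma is known, see [6] for binary inputs and [7]. We include a short proof.

**Lemma 2.** *Every entry of $p^*$ is at most $1-1/e$.*

*Proof:* Suppose $p_1^*>1-1/e$. Since $\mathsf C>0$, we have $p_1^*<1$. Write $r^*=p_1^*h_1+(1-p_1^*)h'$, where $h'$ is a mixture of the other used inputs. By convexity,
$$D(h'\|r^*)\le\mathsf C=D(h_1\|r^*).$$
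Define $z_j$ by $h_{j1}/r_j^*=1-z_j$. Then $h'_j/r_j^*=1+bz_j$ with $b=p_1^*/(1-p_1^*)>e-1$.

The function $\Delta(z)=\varphi(1+(e-1)z)-\varphi(1-z)$ satisfies $\Delta(0)=\Delta'(0)=\Delta(1)=0$. Its second derivative is decreasing and is positive at $0$. So $\Delta$ is first convex and then concave, and $\Delta\ge0$ on $[-1/(e-1),1]$. It follows that $\varphi(1+bz_j)>\varphi(1-z_j)$ whenever $z_j\ne0$. Some $z_j$ is nonzero because $\mathsf C>0$. Hence $D(h'\|r^*)>D(h_1\|r^*)$, a contradiction. ∎

**Proposition 2.** *Let $p=\mathrm{GHC}(p^*)$. Let $J$ be the largest mutual information of a PMF that is uniform on two inputs.*

*(a) With $\delta_0=1-\frac12\ln(3(e-1))<0.1801$,*
$$\mathcal I(p)\ge\mathsf C-\delta_0\min\{1,e\,\mathsf C\}.$$
*In particular, the loss is less than 0.26 bit and $\mathcal I(p)>0.51\,\mathsf C$.*

*(b) We have $\mathsf C_{\mathrm d}\ge\max\{\mathcal I(p),J\}>\frac23\mathsf C$.*

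*Proof:* (a) By Lemma 2, Proposition 1(b) applies with $a=1-1/e$ and gives $D(p\|p^*)\le\delta_0$. We bound the penalty in (4) by the data processing inequality and by Lemma 1.

(b) Suppose first that all entries of $p^*$ are below $1/2$. Proposition 1(b) with $a=3/5$ gives
$$D(p\|p^*)\le\tfrac12\ln\tfrac{25}{18}<\tfrac14\ln2 .$$
On a binary-input channel, the uniform PMF achieves at least the fraction $\frac e2\ln2$ of capacity [6]. Hence $e\,\mathsf C_2\le2J/\ln2$. By (4) and Lemma 1, $\mathcal I(p)>\mathsf C-J/2$, and the claim follows.

Suppose now that $p_1^*\ge1/2$. Then $r^*$ is a convex combination of the PMFs $s_i=(h_1+h_i)/2$, $i=1,\dots,m$. By convexity, some $i$ satisfies $D(h_1\|s_i)\ge D(h_1\|r^*)=\mathsf C$. For $|z|\le1$, (5) gives
$$\varphi(1+z)\ge\varphi(2)z^2\ge\varphi(2)\varphi(1-z),$$
so $D(h_i\|s_i)\ge\varphi(2)D(h_1\|s_i)$. Therefore
$$J\ge\tfrac12D(h_1\|s_i)+\tfrac12D(h_i\|s_i)\ge\tfrac12(1+\varphi(2))\,\mathsf C=\mathsf C\ln2>\tfrac23\mathsf C.\qquad∎$$

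The constant in part (b) cannot exceed $15/16$. To see this, take three inputs and three outputs with $h_{ji}=(1-\lambda)/3+\lambda\mathbf 1\{i=j\}$. For $\lambda\to0$,
$$\mathcal I(p)=\tfrac32\lambda^2\Bigl(1-\sum_ip_i^2\Bigr)+\mathcal O(\lambda^3).$$
The bracket equals $2/3$ for the uniform PMF and is at most $5/8$ for dyadic PMFs.

### B. Channels with Small Input Probabilities

Small probabilities can be rounded at a small relative loss, however noisy the channel is. Define
$$\sigma=\ln\frac2{e\ln2}=0.0596\ldots$$
In bits, this is the constant $0.086$ of Gallager's redundancy bound [10].

**Lemma 3.** *There is an explicit function $\epsilon(\tau)=(\sigma+o(1))/\ln(1/\tau)$, $\tau\to0$, independent of the channel, with the following property for all sufficiently small $\tau$. If each entry of a PMF $q$ is a power of two or at most $\tau$, then some dyadic PMF $p$ satisfies*
$$\mathcal I(p)\ge(1-\epsilon(\tau))\,\mathcal I(q)-17\tau^{1/4}\,\mathsf C.$$
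*For rational $q$, a list of dyadic PMFs that contains such a $p$ can be computed in polynomial time.*

*Proof:* See the appendix. ∎

**Proposition 3.** *Let $\mathsf R(\tau)$ be the infimum of $\mathsf C_{\mathrm d}/\mathsf C$ over all DMCs with $\mathsf C>0$ that have a capacity achieving PMF with all entries at most $\tau$. Then*
$$\mathsf R(\tau)=1-\frac{\sigma+o(1)}{\ln(1/\tau)}\qquad\text{as }\tau\to0.$$

*Proof:* The lower bound is Lemma 3 with $q=p^*$.

For the upper bound, let $\ell=\lceil\log_2(1/\tau)\rceil$ and take the identity channel with $m=\lfloor2^\ell/\ln2\rfloor$ inputs. Its capacity is $\ln m=\ln(1/\tau)+\mathcal O(1)$, and $1/m\le\tau$. Every integer $\ell_i$ satisfies $\ell_i\le\ell-1+2^{\ell_i-\ell}$. For a dyadic PMF with nonzero entries $2^{-\ell_i}$, we multiply by $2^{-\ell_i}$ and sum. This shows that its entropy is at most $(\ell-1+m2^{-\ell})\ln2$. Hence
$$\mathsf C-\mathsf C_{\mathrm d}\ge\ln(m2^{-\ell})+(1-m2^{-\ell})\ln2\longrightarrow\sigma.\qquad∎$$

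## IV. Finding a Nearly Optimal Dyadic PMF

We now assume rational transition probabilities and denote by $L$ the length of their binary description. Two distinct columns $h_i$ differ by at least $2^{-\mathcal O(L)}$, so $\mathsf C\ge2^{-\mathcal O(L)}$ by Pinsker's inequality. Thus $\mathcal I$ can be evaluated to accuracy $\mathsf C/N$ in time polynomial in $L$, $N$, and the length of the argument. Since $\mathcal I$ is concave, the ellipsoid method [13] maximizes it to this accuracy over a rational polytope of PMFs in polynomial time.

### A. Approximation Scheme

By Lemma 3, it is enough to find the large entries of an optimal dyadic PMF. Trying all positions for the entries above $1/N$ would take $m^{\mathcal O(N)}$ steps. Algorithm 1 avoids this by trying only positions that are large in a solution of a convex relaxation. If $N$ successive relaxations suggest only wrong positions, then their average is good enough to be rounded. This dichotomy resembles the sunflower arguments used in parameterized algorithms.

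---

**Algorithm 1.** Call Search with $S=\emptyset$. Return the recorded PMF of largest mutual information, evaluated to accuracy $\mathsf C/N$.

**procedure** Search$(S,(c_i)_{i\in S})$

1. Set $F\leftarrow\emptyset$.
2. For $t=1,\dots,N$:
   - (a) Consider the PMFs $q$ with $q_i=c_i$ on $S$ and $q_i\le1/N$ on $F$. If there is none, return. Otherwise, let $q^t$ maximize $\mathcal I$ among them to accuracy $\mathsf C/N$.
   - (b) Set $B_t\leftarrow\{i\notin S:q_i^t>1/N\}$.
   - (c) For each $i\in B_t$ and each power of two $c_i$ with $1/N<c_i\le1-\sum_{k\in S}c_k$, call Search$(S\cup\{i\},c)$.
   - (d) Set $F\leftarrow F\cup B_t$.
3. Apply Lemma 3 with $\tau=2/N$ to $\bar q=\frac1N\sum_tq^t$, and record the resulting list.

---

**Proposition 4.** *For every rational DMC and every $\varepsilon>0$, Algorithm 1 with a suitable $N=N(\varepsilon)$ returns a dyadic PMF $p$ with $\mathcal I(p)\ge(1-\varepsilon)\mathsf C_{\mathrm d}$. Its running time is*
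$$\exp\Bigl(\exp\frac{\sigma+o(1)}{\varepsilon}\Bigr)\,L^{\mathcal O(1)}\qquad(\varepsilon\to0),$$
*where the exponent of $L$ is an absolute constant.*

*Proof:* We first check that Lemma 3 applies in step 3. On $S$, the entries of $\bar q$ are powers of two. For $i\notin S$, we have $q_i^t>1/N$ for at most one $t$, since afterwards $i\in F$. Hence $\bar q_i\le2/N$.

Let $\tilde p$ be an optimal dyadic PMF. Say that a call is *consistent* if $c_i=\tilde p_i$ on $S$. The first call is consistent. Among the consistent calls that are made, consider one with the largest $|S|$.

We claim that in this call, $\tilde p$ satisfies the constraints of step 2(a) for every $t$. This is true for $t=1$. Suppose it is true for $t$. If some $i\in B_t$ had $\tilde p_i>1/N$, step 2(c) would make a consistent call with a larger set. Hence $\tilde p_i\le1/N$ on $B_t$, and the claim holds for $t+1$.

This call therefore reaches step 3, and $\mathcal I(q^t)\ge\mathsf C_{\mathrm d}-\mathsf C/N$ for all $t$. By concavity, the same bound holds for $\bar q$. Lemma 3 and the bound $\mathsf C<\frac32\mathsf C_{\mathrm d}$ of Proposition 2 show that the returned PMF satisfies
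$$\mathcal I(p)\ge\bigl(1-\epsilon(2/N)-\mathcal O(N^{-1/4})\bigr)\mathsf C_{\mathrm d}=\Bigl(1-\frac{\sigma+o(1)}{\ln N}\Bigr)\mathsf C_{\mathrm d}.$$
Thus $N=\exp((\sigma+o(1))/\varepsilon)$ suffices.

Since $|B_t|<N$, each call makes at most $N^3$ direct recursive calls. The values $c_i$ exceed $1/N$ and sum to at most one, so the recursion depth is less than $N$. There are at most $N^{3N}$ calls, and each takes time polynomial in $L$ and $N$. ∎

### B. Hardness

An instance of *2-2 set splitting* is a family of four-element subsets of a finite set. A two-coloring of the elements *splits* a set if the set has two elements of each color. We use the following result, see [14] and, for bounded occurrences, [15].

*There are constants $d$ and $\rho>0$ such that, for instances in which each element lies in at most $d$ sets, it is NP-hard to distinguish two cases: some coloring splits all sets, or every coloring leaves at least a fraction $\rho$ of the sets unsplit.*

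This problem was used in [16] to prove hardness of discrepancy minimization. Our reduction rests on the fact that $3=2+1$ is the only way to write $3$ as a sum of two powers of two.

**Proposition 5.** *There are absolute constants $\gamma,c>0$ such that the following holds for rational DMCs.*

*(a) It is NP-hard to distinguish $\mathsf C_{\mathrm d}=\mathsf C$ from $\mathsf C_{\mathrm d}\le\mathsf C-\gamma$. Unless P = NP, no polynomial-time algorithm always finds a dyadic PMF with $\mathcal I(p)\ge\mathsf C_{\mathrm d}-\gamma/2$.*

*(b) Under the exponential time hypothesis [17], no algorithm finds, for every channel and every $\varepsilon>0$, a dyadic PMF with $\mathcal I(p)\ge(1-\varepsilon)\mathsf C_{\mathrm d}$ in time $\exp(\exp(c/\varepsilon))L^{\mathcal O(1)}$.*

*Proof:* (a) Take two disjoint copies of a set splitting instance, and denote by $x'$ the copy of an element $x$. Let $k$ be the total number of elements. We may assume that $k\ge18$ and that every element lies in some set. There are then at least $k/4$ sets.

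*The channel.* For each element $x$, create two inputs $x^+$ and $x^-$. For each set $A$, form the two *quadruples* $A^+=\{x^+:x\in A\}$ and $A^-=\{x^-:x\in A\}$. Add copies of the quadruples $\{x^+,x^-,x'^+,x'^-\}$ until every input lies in exactly $d$ quadruples. Create one output for each element and one for each quadruple. Input $x^\pm$ produces the output $x$ with probability $1/2$, and each quadruple containing it with probability $1/(2d)$.

Let $2^\ell$ be the smallest power of two that is at least $3k+18$. Put $u=2^{-\ell}>1/(8k)$ and $M=2^\ell-3k\ge18$. Add $M$ filler inputs indexed by $z\in\mathbb Z_M$, and new outputs $(z,0)$ and $(z,1)$. Filler $z$ produces $(z,0)$ with probability $1/2$, and each of $(z+1,1),\dots,(z+18,1)$ with probability $1/36$.

Let $q$ assign $3u/2$ to each $x^\pm$ and $u$ to each filler, and put $s=r_q$. Then $s$ equals $3u/2$ on each element and $3u/d$ on each quadruple. For the inputs $x^\pm$ and for the fillers, $D(h_i\|s)$ equals, respectively,
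$$\tfrac12\ln\frac1{3u}+\tfrac12\ln\frac1{6u}\qquad\text{and}\qquad\tfrac12\ln\frac1u+\tfrac12\ln\frac1{18u}.$$
These two values agree. By (3),
$$\mathsf C=\ln\frac1{u\sqrt{18}},\qquad\mathsf C-\mathcal I(p)=\sum_js_j\,\varphi\Bigl(\frac{r_{p,j}}{s_j}\Bigr)\quad\text{for all }p.\tag{8}$$

*Suppose a coloring splits all sets.* Let $(p_{x^+},p_{x^-})$ be $(2u,u)$ or $(u,2u)$ according to the color of $x$, and assign $u$ to each filler. This PMF is dyadic. Each pair $\{x^+,x^-\}$ has mass $3u$ and each quadruple has mass $6u$. Hence $r_p=s$ and $\mathsf C_{\mathrm d}=\mathsf C$.

*Suppose every coloring leaves a fraction $\rho$ unsplit.* Let $p$ be any dyadic PMF. Call $x$ *good* if $\{p_{x^+},p_{x^-}\}=\{u,2u\}$. Color the good elements by the value of $p_{x^+}$, and the others arbitrarily. Let $b$ be the number of elements that are not good. Let $w$ be the number of unsplit sets that contain only good elements. Then $bd+w\ge\rho k/4$.

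If $x$ is not good, then $p_{x^+}+p_{x^-}$ is at most $5u/2$ or at least $4u$. If an unsplit set $A$ contains only good elements, then $A^+$ has mass $4u$, $5u$, $7u$, or $8u$. At each corresponding output, $|r_{p,j}/s_j-1|\ge1/6$. By (5), the value of $\varphi$ there is at least $\varphi(7/6)$. From (8),
$$\mathsf C-\mathcal I(p)\ge\varphi(\tfrac76)\Bigl(\frac{3u}2b+\frac{3u}dw\Bigr)\ge\varphi(\tfrac76)\frac{3u}{2d}\cdot\frac{\rho k}4\ge\frac{3\rho\,\varphi(7/6)}{64d}=:\gamma .$$
Since $\mathsf C$ is known from (8), a dyadic PMF within $\gamma/2$ of $\mathsf C_{\mathrm d}$ tells the two cases apart.

(b) Compose the above with a polynomial reduction from 3-SAT. A formula with $n$ variables gives a channel with $L\le n^{\mathcal O(1)}$ and $\mathsf C\le c_1\ln n$, for an absolute constant $c_1$. A relative error $\varepsilon=\gamma/(2c_1\ln n)$ is then an additive error of at most $\gamma/2$. For $c=\gamma/(4c_1)$, the assumed algorithm would decide 3-SAT in time $\exp(\sqrt n)\,n^{\mathcal O(1)}$. The exponential time hypothesis excludes time $\exp(o(n))$. ∎

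Under the exponential time hypothesis, Propositions 4 and 5 thus determine the dependence on $\varepsilon$ up to the constant in the upper exponent.

## Appendix: Rounding Small Probabilities

We first show that $\mathcal I/\mathsf C$ is continuous uniformly over all channels.

**Lemma 4.** *If $\frac12\|p-p'\|_1=\delta$, then $|\mathcal I(p)-\mathcal I(p')|\le6\sqrt\delta\,\mathsf C$.*

*Proof:* Assume $0<\delta<1$, since the other cases are trivial. Write $p=(1-\delta)c+\delta a$ and $p'=(1-\delta)c+\delta a'$ with PMFs $c,a,a'$. By concavity, $\mathcal I(p')\ge(1-\delta)\mathcal I(c)$. By (3),
$$\mathcal I(p)=(1-\delta)\mathcal I(c)+\delta\,\mathcal I(a)+(1-\delta)D(r_c\|r_p)+\delta D(r_a\|r_p).$$
We have
$$(1-\delta)D(c\|p)\le(1-\delta)\ln\tfrac1{1-\delta}\le\delta,\qquad\delta D(a\|p)\le\delta\ln\tfrac1\delta\le\tfrac2e\sqrt\delta .$$
Lemma 1 now gives $\mathcal I(p)-\mathcal I(p')\le(\delta+e\delta+2\sqrt\delta)\mathsf C\le6\sqrt\delta\,\mathsf C$. The claim follows by symmetry. ∎

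We now prove Lemma 3. We use randomized rounding [18] with pairwise independent choices [19]. Put
$$K=\frac1{\tau\ln^2(1/\tau)},\qquad\epsilon(\tau)=\frac{\sigma+4\sqrt\tau}{\ln K-1}+4\tau K,$$
and let $\tau<1/2$ be small enough that $K\ge e^2$. Inputs with $q_i=0$ are ignored.

*Step 1: Random rounding.* Write $q_i=(1+t_i)2^{-\ell_i}$ with $\ell_i$ an integer and $0\le t_i<1$. Let $U,V$ be independent and uniform on $[0,1)$. Define
$$P_i=\begin{cases}2^{1-\ell_i},&\text{if }(U+iV)\bmod1<t_i,\\2^{-\ell_i},&\text{otherwise.}\end{cases}$$
The variables $(U+iV)\bmod1$ are uniform and pairwise independent. Entries that are powers of two do not change, and all others are at most $\tau$. Therefore
$$\mathbb EP_i=q_i,\qquad q_i/2\le P_i\le2q_i,\qquad\operatorname{Var}P_i\le\tau q_i .$$
The total $T=\sum_iP_i$ satisfies $1/2\le T\le2$, $\mathbb ET=1$, and $\mathbb E|T-1|\le\sqrt\tau$. Moreover,
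$$\mathbb E\Bigl[\frac{P_i}{q_i}\ln\frac{P_i}{q_i}\Bigr]=\frac{2t_i\ln2}{1+t_i}-\ln(1+t_i)\le\sigma,\tag{9}$$
since the middle expression is largest at $1+t_i=2\ln2$.

*Step 2: The loss in mutual information.* We show that
$$\mathbb E[T\,\mathcal I(P/T)]\ge(1-\epsilon(\tau))\,\mathcal I(q).\tag{10}$$
Let $r=r_q$ and $\Phi(x,y)=y\,\varphi(x/y)=x\ln(x/y)-x+y$. By (3) with $s=r$,
$$\mathcal I(q)-\mathbb E[T\,\mathcal I(P/T)]=\sum_jr_j\,\mathbb E\,\Phi\Bigl(\sum_iP_i\frac{h_{ji}}{r_j},\,T\Bigr),\qquad\mathcal I(q)=\sum_jr_j\sum_iq_i\,\varphi\Bigl(\frac{h_{ji}}{r_j}\Bigr).$$
We compare the two sums term by term. Fix $j$ with $r_j>0$, and put $f_i=h_{ji}/r_j$ and $A=\sum_iq_i\varphi(f_i)$. Note that $\sum_iq_if_i=1$.

Let $B=\{i:f_i>K\}$ and $b=\sum_{i\in B}q_if_i$. Since $\varphi(f)\ge f(\ln f-1)$,
$$A\ge b(\ln K-1).\tag{11}$$
Let $g_i=f_i$ outside $B$ and $g_i=0$ on $B$, so that $\sum_iq_ig_i=1-b$. The function $\Phi$ is convex and homogeneous, hence subadditive. Therefore
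$$\Phi\Bigl(\sum_iP_if_i,T\Bigr)\le\sum_{i\in B}q_if_i\,\Phi\Bigl(\frac{P_i}{q_i},T\Bigr)+\Phi\Bigl(\sum_iP_ig_i,(1-b)T\Bigr).\tag{12}$$

By (9) and $|\ln T|\le2|T-1|$, we have $\mathbb E\,\Phi(P_i/q_i,T)\le\sigma+4\sqrt\tau$. By (11), the first term on the right of (12) has expectation at most $(\sigma+4\sqrt\tau)A/(\ln K-1)$.

The second term vanishes if $b=1$. Otherwise, we use $\Phi(x,y)\le(x-y)^2/y$, which follows from (5). The difference $\sum_iP_i(g_i-(1-b))$ has mean zero. By pairwise independence and $T\ge1/2$, the second term has expectation at most
$$\frac{2\tau\operatorname{Var}_q(g)}{1-b},\qquad\text{where }\operatorname{Var}_q(g)=\sum_iq_i\bigl(g_i-(1-b)\bigr)^2.\tag{13}$$
We show that (13) is at most $4\tau KA$.

- Let $b\le1/2$. Since $\varphi(K)\ge K$, (5) gives $(f_i-1)^2\le K\varphi(f_i)$ outside $B$. On $B$, we have $(g_i-1)^2=1\le\varphi(f_i)$. Hence $\operatorname{Var}_q(g)\le\sum_iq_i(g_i-1)^2\le KA$.
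- Let $b>1/2$. Then $\operatorname{Var}_q(g)\le\sum_iq_ig_i^2\le K(1-b)$, and $A\ge1/2$ by (11).

The expectation of (12) is thus at most $\epsilon(\tau)A$, and (10) follows.

*Step 3: Restoring the sum.* If $T<1$, we double the entries with $P_i<q_i$, one at a time, until the sum reaches one. It does reach one, because doubling all of them gives a vector that dominates $q$. Each of these entries is less than $\tau$, so the new sum is less than $1+\tau$.

In either case, we now have powers of two with sum at least one. As in the greedy construction of [2, Lemma 1], we keep them in decreasing order until their sum is one, and set the rest to zero. The partial sums cannot skip the value one, because each partial sum is a multiple of the next entry, and so is one. Denote the resulting dyadic PMF by $p$.

We have $\|p-P\|_1\le|T-1|+2\tau$ and $\|P-P/T\|_1=|T-1|$. Hence $\frac12\|p-P/T\|_1\le|T-1|+\tau$. By Lemma 4, (10), and Jensen's inequality,
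$$\mathbb E[T\,\mathcal I(p)]\ge(1-\epsilon(\tau))\,\mathcal I(q)-12\,\mathsf C\sqrt{\sqrt\tau+\tau}\ge(1-\epsilon(\tau))\,\mathcal I(q)-17\tau^{1/4}\mathsf C .$$
Since $T>0$ and $\mathbb ET=1$, some outcome of positive probability satisfies the bound of Lemma 3.

*Step 4: Listing the outcomes.* The vector $P$ changes only across the lines $U+iV\in\mathbb Z$ and $U+iV\in\mathbb Z+t_i$. Only $\mathcal O(m^2)$ of them meet the unit square, and they divide it into $\mathcal O(m^4)$ cells. For rational $q$, the cells can be enumerated in polynomial time. Applying Step 3 to one point of each cell yields the required list. ∎

## References

[1] A. Lempel, S. Even, and M. Cohn, "An algorithm for optimal prefix parsing of a noiseless and memoryless channel," *IEEE Trans. Inf. Theory*, vol. 19, no. 2, pp. 208–214, 1973.

[2] G. Böcherer and R. Mathar, "Matching dyadic distributions to channels," in *Proc. Data Compression Conf.*, 2011, pp. 23–32, arXiv:1009.3751.

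[3] G. Böcherer, F. Altenbach, and R. Mathar, "Capacity achieving modulation for fixed constellations with average power constraint," arXiv:1010.2382, 2010.

[4] R. A. Amjad and G. Böcherer, "Fixed-to-variable length distribution matching," arXiv:1302.0019, 2013.

[5] G. Kramer, "Divergence scaling for distribution matching," arXiv:2105.00406, 2021.

[6] E. E. Majani and H. Rumsey, "Two results on binary-input discrete memoryless channels," in *Proc. IEEE Int. Symp. Inf. Theory*, 1991.

[7] N. Shulman and M. Feder, "The uniform distribution as a universal prior," *IEEE Trans. Inf. Theory*, vol. 50, no. 6, 2004.

[8] M. Kovačević, I. Stanojević, and V. Šenk, "On the hardness of entropy minimization and related problems," arXiv:1207.1238, 2012.

[9] S. Barman and O. Fawzi, "Algorithmic aspects of optimal channel coding," arXiv:1508.04095, 2015.

[10] R. G. Gallager, "Variations on a theme by Huffman," *IEEE Trans. Inf. Theory*, vol. 24, no. 6, 1978.

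[11] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[12] O. Ordentlich and Y. Polyanskiy, "Strong data processing constant is achieved by binary inputs," *IEEE Trans. Inf. Theory*, vol. 68, no. 3, 2022.

[13] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[14] V. Guruswami, "Inapproximability results for set splitting and satisfiability problems with no mixed clauses," *Algorithmica*, vol. 38, 2004.

[15] D. A. Spielman and P. Zhang, "Hardness results for Weaver's discrepancy problem," in *Proc. APPROX/RANDOM*, 2022.

[16] M. Charikar, A. Newman, and A. Nikolov, "Tight hardness results for minimizing discrepancy," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2011.

[17] R. Impagliazzo and R. Paturi, "On the complexity of k-SAT," *J. Comput. Syst. Sci.*, vol. 62, no. 2, 2001.

[18] P. Raghavan and C. D. Thompson, "Randomized rounding: A technique for provably good algorithms and algorithmic proofs," *Combinatorica*, vol. 7, no. 4, 1987.

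[19] M. Luby, "A simple parallel algorithm for the maximal independent set problem," *SIAM J. Comput.*, vol. 15, no. 4, 1986.
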